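# Probabilistic Embeddings of Doubling Euclidean Sets in Θ(log log log n) Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearest neighbor preserving embedding keeps far points away from one query. We determine how many dimensions it takes to keep all points away from each other. Every $n$-point set in $\ell_2$ with doubling constant $\lambda$ has a random map into $(\epsilon^{-1}\log\lambda)^{O(1)}\log\log\log n$ dimensions that never shrinks any distance and expands each distance by at most $1+\epsilon$ in root mean square. For fixed $\epsilon$ and fixed, sufficiently large $\lambda$ this is optimal, even if any constant root mean square expansion is allowed. The map is nonlinear and depends on the set. We make no claim about its running time.

## 1 Introduction

The cost of most geometric algorithms grows quickly with the dimension, so one would like to move the input to a smaller space first. The basic tool is the following.

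**Lemma 1 (JL-Lemma [12]).** *For $\epsilon\in(0,1/2)$, every $n$-point set in $\ell_2$ embeds into $O(\epsilon^{-2}\log n)$ dimensions with all distances preserved up to a factor $1+\epsilon$.*

A simplex needs $\Omega(\log n)$ dimensions, but sets with a small doubling constant $\lambda$ might need far fewer. Lang and Plaut [13] and Gupta, Krauthgamer and Lee [9] asked whether dimension and distortion can both be bounded in terms of $\lambda$. A recent counterexample [17] shows that they cannot.

Positive results ask for less. Gottlieb and Krauthgamer [7] and Bartal, Recht and Schulman [4] preserve a fixed power $|x-y|^\theta$, $\theta<1$, in a dimension independent of $n$. Indyk and Naor [11] observed that nearest neighbor search needs only a one-sided guarantee: all far points must stay far from the query, while just one near point must stay near. A Gaussian map achieves this in $O_\epsilon(\log\lambda)$ dimensions, and Sivertsen [18] carried the idea over to the Fast Johnson-Lindenstrauss Transform. There are also bounds for individual objectives, such as facility location [10] and, with an additional $\log\log n$ term, the minimum spanning tree [15].

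Here we require the one-sided guarantee for all pairs at once. No distance may ever shrink, and each distance may grow only slightly on average. This is Bartal's probabilistic embedding [3], with a Euclidean target and a second moment in place of the first. We show that for fixed $\epsilon$ and fixed large $\lambda$ the dimension it requires is

$$k=\Theta(\log\log\log n).$$

We know of no published upper bound for this notion other than Lemma 1.

By Markov's inequality such an embedding preserves the approximate nearest neighbor of each point of the set with good probability. It also preserves every problem that minimizes a nonnegative combination of distances between input points, such as tours, matchings, transportation, or medians with centers in the set. An optimal solution for the image has expected true cost at most $1+\epsilon$ times the optimum.

A random projection shrinks a given pair with probability $e^{-\Omega(\epsilon^2k)}$. Shrunk pairs can be repaired by adding bumps, but each repair stretches pairs at all smaller scales. Over $\log n$ scales this calls for $k\approx\log\log n$. We instead pay for the repairs by contracting the set slightly. Roughly speaking, wherever the set fails to extend in the most stretched directions, a heat flow provides such a contraction. Wherever it does extend, doubling leaves room for few parallel sheets, so the repairs can be nearly constant along them. The losses in this trade are powers of $\log\log n$, and $k\approx\log\log\log n$ makes repairs rare enough to absorb them.

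Several ingredients are borrowed. Adding oscillations orthogonal to the current map goes back to Nash [16], and to Naor and Neiman [14] for doubling sets. Reusing coordinates across scales is due to Assouad [2]. Our potential is that of matrix multiplicative weights [1]. The flatness lemma uses the weak transport problem of [8] and is in the spirit of the tangent fields of [6]. In the lower bound, the crossing colored strips and the lexicographic ranking of two directions are modeled on [17].

## 2 Preliminaries

**Definition 2 (Probabilistic embedding).** A random map $f:X\to\mathbb R^k$ has *mean square distortion* $\alpha$ if for all $x,y\in X$:

1. $|f(x)-f(y)|\ge|x-y|$ always, and
2. $\mathbb E|f(x)-f(y)|^2\le\alpha^2|x-y|^2$.

**Definition 3 (Doubling constant).** $\lambda_X$ is the least $\lambda\ge2$ such that every ball of $X$ is covered by $\lambda$ balls of $X$ of half the radius. We write $\nu=\log_2\lambda_X$.

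In the upper bound we use doubling only through the following consequence, which still holds after $X$ is distorted by a factor $2$:

$$\text{an $r$-separated subset of diameter at most $R$, where $R\ge r$, has at most }(8R/r)^\nu\text{ points.}\tag{1}$$

An *$r$-net* is a maximal $r$-separated subset, and $Y^r$ is the open $r$-neighborhood of $Y$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letters $c,C$ denote absolute constants.

Lipschitz maps between subsets of Hilbert spaces (Kirszbraun) and real Lipschitz functions on subsets of metric spaces (McShane) extend with the same constant. For symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ (Golden–Thompson).

Throughout, $G$ is a $k_0\times d$ matrix of independent uniform entries $\pm k_0^{-1/2}$. Thus $\mathbb EG^TG=I$ and $\|G\|\le\sqrt d$. For a subspace $F\ne0$, a vector $v$ and $t\ge C$, standard subgaussian bounds [19, Theorem 4.6.1] give

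$$\Pr[\exists w\in F:|Gw|^2<(1-\epsilon)|w|^2]\le e^{C\dim F-c\epsilon^2k_0},\qquad \Pr[|Gv|>t|v|]\le e^{-ct^2}.\tag{2}$$

The next two lemmas are proved in the appendix.

**Lemma 4 (Covers).** *Let $N\ge2$ and $m\ge15\ln N$. Suppose every ball of radius $4m$ in a finite metric space has at most $N$ points. Then there are $m$ families of sets of diameter at most $4m$, such that sets in one family are more than $1$ apart and every point is covered by more than $m/2$ families.*

**Lemma 5 (Cutoffs).** *Let $\rho>0$.*

*(a) For each $\rho$-separated $Z\subseteq X$ there is a smooth $\phi_Z:\mathbb R^d\to[0,1]$ equal to $0$ on $Z^{3\rho}$ and to $1$ outside $Z^{4\rho}$.*

*(b) There are clusters $Q\subseteq X$ of diameter $O(\nu^2\rho)$, colored with $O(\nu^2)$ colors so that clusters of one color are more than $20\rho$ apart. There are smooth $\varphi_Q$ on $X^{2\rho}$, vanishing outside $Q^{4\rho}$, with $\sum_Q\varphi_Q^2=1$.*

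*The derivatives of order $i\le2$ of these functions are at most $2^{O(\nu)}\rho^{-i}$.*

## 3 Probabilistic Embeddings of Doubling Sets

We can now state both results.

**Theorem 6 (Upper bound).** *Let $X\subset\ell_2$ have $n\ge100$ points and let $\epsilon\in(0,1/2)$. Then $X$ has a probabilistic embedding into $\mathbb R^k$ with mean square distortion $1+\epsilon$, where*

$$k=O\big(\epsilon^{-4}\nu^8(\log(\nu/\epsilon)+\log\log\log n)\big).$$

**Theorem 7 (Lower bound).** *For every large $n$ there is a set $X\subset\ell_2$ with at most $n$ points and $\lambda_X\le C$, such that every probabilistic embedding of $X$ into $\mathbb R^k$ with mean square distortion $\alpha$ has*

$$k\log(5\alpha)\ge c\log\log\log n.$$

This section proves Theorem 6. We build the map from large scales to small ones, one window of scales at a time. Section 3.2 makes room for a new window. Sections 3.3 and 3.4 repair the pairs that a random projection shrinks, and Section 3.5 pays for the repairs.

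### 3.1 Fixing the parameters

It suffices to obtain distortion $1+O(\epsilon)$ when $1/\epsilon$ is a large integer. By Lemma 1 we may assume $X\subset\mathbb R^d$ with $d=O(\epsilon^{-2}\log n)$. Put

$$L=\lceil(\nu/\epsilon)^{10}\ln\ln n\rceil,\quad \eta=e^{-L},\quad T=100/\epsilon,\quad q=L/\epsilon,$$

$$\kappa=\lceil C_1\nu^3\rceil,\qquad k_0=\lceil C_2\epsilon^{-2}\kappa\ln L\rceil .$$

The constant $C_1$ is fixed in Lemma 8 and $C_2$ in Lemma 13. The quantities $d$, $\ln n$, $k_0$ and $L^{O(\kappa)}$ are all at most $\eta^{-1/10}$, and $\nu T$ and $\kappa\ln L$ are at most $\sqrt L$. For a symmetric matrix $E$ define the potential

$$\Psi(E)=\operatorname{tr}e^{q(E-I)}.$$

It is convex and increasing in each eigenvalue, and $\Psi(E)\le1$ implies $E\preceq I$.

### 3.2 Flatness

We first show that near $X$ the identity can be approximated by an almost nonexpanding map whose derivative has almost low rank.

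**Lemma 8 (Flatness).** *For each $\sigma>0$ there is a smooth $P:X^{\sigma/2}\to\mathbb R^d$ with $|P(x)-x|\le\eta^{-5}\sigma$ and $\|D^2P\|\le1/(\eta\sigma)$. It is $(1+\eta)$-Lipschitz on $X$. Each $DP(x)$ is within $\eta^{30}$ of a matrix $R_x$ with $\|R_x\|\le1$ and rank at most $\kappa$.*

*Proof.* Let $\sigma=1$. We first treat points $y_1,\dots,y_N$ with $N\le\eta^{-41\nu}$.

Let $\mu$ be the uniform distribution on the ball of radius $\eta^{-4}$ about $0$. Among all ways to write $\mu=\frac1N\sum\mu_i$ with probability measures $\mu_i$, choose one minimizing $\sum|y_i-m_i|^2$, where $m_i$ is the mean of $\mu_i$. It exists by compactness. Put $z_i=y_i-m_i$.

Exchanging a little mass near $g\in\operatorname{supp}\mu_i$ with mass near $g'\in\operatorname{supp}\mu_j$ shows that $\langle z_i-z_j,g-g'\rangle\ge0$. This passes to the convex hulls $K_i$ of the supports. So $z_i+g\mapsto z_i$, for $g\in K_i$, is well defined and $1$-Lipschitz. Extend it to a $1$-Lipschitz map $P_0$ on $\mathbb R^d$.

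Let $\Sigma$ be the covariance of $\mu_i$ and put $t=\eta^{-3}/(4d)$. Let $F$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at most $t^2/d$, and let $j=\dim F$. With $\mu_i$-probability at least $3/4$, the $F$-component of $g-m_i$ has length at most $2t$. The volumes of unit balls satisfy $\omega_{d-j}/\omega_d\le d^j$, so this event has $\mu$-probability at most $(4td\eta^4)^j=\eta^j$. As $\mu_i\le N\mu$, we get $j=O(\nu)$.

For $v\perp F$ with $|v|\le1/\eta$, the function $1+\langle\Sigma^{-1}v,g-m_i\rangle$ is nonnegative on the ball. It is therefore a probability density with respect to $\mu_i$, with mean $m_i+v$. Hence $m_i+v\in K_i$ and $P_0(y_i+v)=z_i$.

Let $P_1(x)=\mathbb EP_0(x+g)$ with $g$ now a standard Gaussian. Then $\|DP_1\|,\|D^2P_1\|\le1$. If $|x-y_i|\le1$, then $|P_1(x)-x|\le2\eta^{-4}$. Gaussian integration by parts and Bessel's inequality also give

$$\|DP_1(x)\|_F^2\le\mathbb E|P_0(x+g)-z_i|^2\le\mathbb E\big(1+|g_F|+(|g|-1/\eta)_+\big)^2=O(\nu).$$

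So for some $\kappa_0=O(\nu)$, the product of the $\kappa_0$ largest singular values of $DP_1(x)$ is at most $2^{-\kappa_0}$. This product is submultiplicative. Repeat the construction with the points $P_1(y_i)$, and so on, $100L$ times. The composition is $1$-Lipschitz, with second derivative at most $100L$. Within distance $1$ of the $y_i$ it moves points by at most $\eta^{-5}$, and the $\kappa_0$-th singular value of its derivative is at most $\eta^{60}$.

Now use Lemma 5(b) with $\rho=\eta^{-40}$. Let $P_Q$ be the composition just built for a $\frac12$-net of $X\cap Q^{6\rho}$, which is small enough by (1). Put $P=\sum\varphi_Q^2P_Q$. Then

$$DP(x)=\sum\varphi_Q^2DP_Q(x)+\sum(P_Q(x)-x)(\nabla\varphi_Q^2)^T .$$

The first sum has $O(\nu^2)$ nonzero terms and the second has norm at most $\eta^{34}$. This gives $R_x$, and differentiating again bounds $D^2P$. For $x,y\in X$ with $|x-y|\ge\rho$, the Lipschitz bound follows from the displacement bound. For closer pairs it follows from

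$$P(x)-P(y)=\sum\varphi_Q^2(x)(P_Q(x)-P_Q(y))+\sum(\varphi_Q^2(x)-\varphi_Q^2(y))(P_Q(y)-y).\qquad\square$$

### 3.3 Persistence

In Sections 3.3–3.5 we fix $Y\subseteq X$ and a matrix $0\preceq E\preceq I$ of rank at most $\kappa$. The matrix $E$ will record how much the earlier windows stretch each direction.

Let $V$ be the span of the eigenvectors of $E$ with eigenvalue above $1-\epsilon$, and let $\pi$ project onto $V^\perp$. Put

$$S=\big((1-\epsilon)I-E\big)_+^{1/2},\qquad M=Ee^{q(E-I)}(I-\pi),\qquad |A|_M=\|AM^{1/2}\|_F,$$

where gradients count as rows. So $S=S\pi$ is the stretch still missing, and $M\preceq I$ weights the directions that are almost saturated.

We work at unit resolution. Let $\phi=\phi_Z^4$ for a $1$-net $Z$ of $Y$. Then $\phi=0$ on $Y^2$, $\phi=1$ outside $Y^4$, and $|\nabla\phi|^2+\|D^2\phi\|^2\le2^{O(\nu)}\phi$. With $g$ a standard Gaussian define

$$H_s(x)=\mathbb E\,\phi\big(x+\sqrt{e^s-1}\,M^{1/2}g\big),\qquad U=\int_0^LH_s\,ds,\qquad\Gamma=\int_0^Le^{-s}H_s\,ds .$$

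The *persistence* $\tau(x)\in(0,L]$ is the unique solution of

$$\int_0^{\tau}H_s(x)\,ds+\frac{\tau}{10L}=\frac1{10}.$$

It measures how far $Y$ extends from $x$ in the saturated directions.

**Lemma 9.** *On $Y^2$ we have $\operatorname{tr}(MD^2U)\ge2\Gamma$. Everywhere,*

$$|\nabla U|+\|D^2U\|+|\nabla\tau|\le L^{O(\kappa)},\qquad|D^2U|_M^2+|\nabla\tau|_M^2\le L^{O(\kappa)}\Gamma,\qquad e^{-\tau}\le10L(\Gamma+\eta).$$

*Proof.* The heat equation reads $\operatorname{tr}(MD^2H_s)=2e^{-s}\partial_sH_s$. Integrating by parts gives $\operatorname{tr}(MD^2U)=2(\eta H_L-\phi+\Gamma)$, which proves the first claim.

Let $\psi$ be $\phi$ or its derivative in a unit direction, and put $t=e^s-1$. The squared length of $M^{1/2}\nabla\mathbb E\psi(x+\sqrt tM^{1/2}g)$ is at most $\mathbb E|\nabla\psi|^2$. By Gaussian integration by parts it is also at most $\mathbb E\psi^2/t$. Since $M$ has rank at most $\kappa$,

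$$|\nabla H_s|_M^2+|D^2H_s|_M^2\le\kappa2^{O(\nu)}e^{-s}H_s .$$

Implicit differentiation shows that $\nabla\tau$ is $\int_0^\tau\nabla H_s\,ds$ times a scalar of size at most $10L$. The derivative bounds follow by Cauchy–Schwarz.

Finally, if $\tau\le L-1$ then $\int_0^\tau H_s\,ds\ge1/(10L)$, so $\Gamma\ge e^{-\tau}/(10L)$. Otherwise $e^{-\tau}\le e\eta$. $\square$

For integers $0\le i\le L$ put

$$Y_i=\{y\in Y:\tau(y)\ge i-1\},\qquad\|u\|_i=|(I+e^iM)^{-1/2}u|.$$

Note that $|\pi u|\le\|u\|_i\le|u|$. The balls of $\|\cdot\|_i$ can be very long, yet they hold few separated persistent points.

**Lemma 10.** *There is an $N=L^{O(\kappa)}$, $N\ge L$, such that in the norm $\|\cdot\|_i$ any $10$-separated subset of $Y_i$ has at most $N$ points in any ball of radius $2L^5$.*

*Proof.* For $i\le2$ the norm is equivalent to $|\cdot|$ and (1) applies. Let $i\ge3$. Split the points in the ball into $L^{O(\kappa)}$ groups, so that in each group the $V$-components are within $1/100$ of one vector $v\in V$ in $\|\cdot\|_i$. Fix a group.

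Let $\zeta=\sqrt{e^s-1}M^{1/2}g$ with $s$ uniform in $[i-2,i-1]$. For $y$ in the group $\mathbb E\phi(y+\zeta)\le1/10$, so $y+\zeta\in Y^4$ with probability at least $9/10$. We can write

$$v+\pi y=y+(I+e^iM)^{1/2}w=y+e^{i/2}M^{1/2}w+w',\qquad|w'|\le|w|\le1/100 .$$

Since $e^s-1\ge e^{i-3}$, adding $e^{i/2}M^{1/2}w$ to $\zeta$ shifts $g$ by less than $1/10$. This changes probabilities by less than $1/10$. So $v+\pi y+\zeta\in Y^{4.01}$ with probability at least $4/5$.

Fix a $\zeta$ for which this holds for half the group. The vectors $\pi y$ are $9.9$-separated. So the corresponding points of $Y$ are $1$-separated, and they have diameter $O(L^5)$. Apply (1). $\square$

### 3.4 Shrinkage bound

Call $x,y\in Y$ a *shrunk pair* if $|GS(x-y)|<|S(x-y)|-\epsilon|x-y|$. We separate the shrunk pairs by functions that are usually zero.

**Lemma 11 (One scale).** *Let $\operatorname{diam}Y\le\eta^{-T}$. There are $O(\kappa\log L)$ Lipschitz functions $\ell:\mathbb R^d\to\mathbb R$, called labels and depending on $G$, with these properties.*

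*(a) For every shrunk pair with $L^4\le|x-y|\le L^5$, some label has $|\ell(x)-\ell(y)|\ge4$.*

*(b) Almost everywhere, $|\ell|+|\nabla\ell|\le L^{O(\kappa)}$ and $|\nabla\ell|_M^2\le L^{O(\kappa)}(\Gamma+\eta)$.*

*(c) For each $x\in\mathbb R^d$, all labels vanish near $x$ except with probability at most $p=L^{O(\kappa)}e^{-c\epsilon^2k_0}+\eta$.*

*The implied constants do not depend on $k_0$.*

*Proof.* Fix $i$ and work in $\|\cdot\|_i$. Let $Z_i$ be a $10$-net of $Y_i$. Apply Lemma 4 to $Z_i$, with distances divided by $30$ and $m=\lceil15\ln N\rceil$. Enlarge each set by the points of $Y_i$ within distance $10$ of it. The sets now have diameter at most $L^2$, and those in one family are more than $10$ apart. Any two points of $Y_i$ are covered by a common family.

Color the sets of family $l$ greedily with $1,\dots,N$, so that sets within distance $L^5$ get different colors. Extend the color to an $N$-Lipschitz function $\theta_{i,l}:\mathbb R^d\to[0,N]$.

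Let $B_i$ consist of the endpoints of the shrunk pairs in $Y_i$ whose Euclidean length is in $[L^4,L^5]$. Put $\chi_i=(1-\operatorname{dist}_i(\cdot,B_i))_+$, with $\chi_i=0$ if $B_i$ is empty.

To combine the values of $i$, let $\omega_i=\min\{1,(2-|\tau-i|)_+\}$ and $\chi=\max_i\omega_i\chi_i$. The labels are $16N\chi$ and $16N\chi\theta$, where $\theta$ ranges over $\tau$ and the functions

$$\sum_{i\equiv j\ (\mathrm{mod}\ 4)}\omega_i\theta_{i,l}\qquad(0\le j<4,\ 1\le l\le m).$$

(a) Assume $\tau(x)\le\tau(y)$ and let $i$ be an integer nearest to $\tau(x)$. Then $x,y\in Y_i$, so $\chi(x)=1$.

Some $\theta$ has $|\theta(x)-\theta(y)|\ge1/2$. Indeed, if $\tau$ does not, then $\omega_i=1$ at both points, and the other $\omega_{i'}$ with $i'\equiv i$ vanish there. Also $\|x-y\|_i\ge|S(x-y)|>\epsilon L^4>L^2$. So $x$ and $y$ have different colors in a family covering both. For this $\theta$,

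$$1/2\le|(\chi\theta)(x)-(\chi\theta)(y)|+N|\chi(x)-\chi(y)|,$$

which proves (a).

(b) A function $\psi$ that is $1$-Lipschitz for $\|\cdot\|_i$ has $|\nabla\psi|\le1$ and $|\nabla\psi|_M^2\le e^{-i}$. Where $\omega_i\neq0$ we have $e^{-i}\le e^{2-\tau}$. Now use Lemma 9 and the product rule.

(c) An $\eta$-net of $Y$ has at most $e^{L^2}$ points. By (2) and $\|G\|\le\sqrt d$, with probability at least $1-\eta$,

$$|GS(y-z)|\le L^2|S(y-z)|+1\qquad\text{for all }y,z\in Y.$$

Suppose this holds and some $\chi_i$ is nonzero within distance $1$ of $x$. Move the endpoints of the shrunk pair responsible to their nearest points $z,z'\in Z_i$. This changes their images under $S$ and $GS$ by $O(L^2)$, so

$$|GS(z-z')|<(1-\epsilon/4)|S(z-z')|.$$

Both $z$ and $z'$ are within $2L^5$ of $x$ in $\|\cdot\|_i$. By Lemma 10 there are at most $(L+1)N^2$ choices of $(i,z,z')$. Apply (2) to each. $\square$

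We cannot afford new coordinates for every scale. If we simply add the labels of different scales, a coarse label may cancel a fine one. The next lemma makes coarse labels locally constant with high probability, and amplifies the fine ones when this fails.

**Lemma 12 (Merging scales).** *Let $B\ge\max(J,100)$ be an integer, let $\Theta\ge B^{10}$, and let $\rho_{j+1}=\rho_j/\Theta$. Let $\ell_1,\dots,\ell_J:\mathbb R^d\to[-B,B]$, where $\ell_j$ is $(B/\rho_j)$-Lipschitz. There is a random $h:\mathbb R^d\to\mathbb R^{40}$ with these properties.*

*(a) If $|x-y|\le\rho_j$ and $|\ell_j(x)-\ell_j(y)|\ge4$, then always $|h(x)-h(y)|\ge\rho_j$.*

*(b) Always $|h|\le B^{J+2}\rho_1$ and $\|Dh\|\le B^{J+8}$.*

*(c) Almost everywhere, $\mathbb E|\partial_uh|^2\le B^{15}\sum_j\rho_j^2|\partial_u\ell_j|^2$ for all $u$.*

*Proof.* Put $\theta=B^{-3}$. Let $z_j=\ell_j+\zeta_j$, with the $\zeta_j$ independent and uniform on $\theta\mathbb Z\cap[0,1)$.

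Let $\sigma$ equal $i$ on $[i+\theta,i+1-\theta]$ for every integer $i$. Let $\iota$ equal $1$ within $2\theta$ of $\mathbb Z$ and $0$ at distance at least $3\theta$ from $\mathbb Z$. Interpolate both linearly, so that both are $B^3$-Lipschitz. Define a curve in $\mathbb R^{40}$ by

$$\gamma_l(t)=B^t\big(1-\operatorname{dist}(4t,l+40\mathbb Z)\big)_+,\qquad0\le l<40.$$

Then $|\gamma(t)|\le B^t$ and $|\gamma'(t)|\le B^{t+1}$. Put

$$t_j=\sum_{i<j}\iota(z_i),\qquad h=\sum_j\rho_j\,\sigma(z_j)\,\gamma(t_j).$$

The product rule gives $|\partial_uh|\le B^{t_{J+1}+6}\sum_j\rho_j|\partial_u\ell_j|$. Also $\mathbb EB^{2t_{J+1}}\le(1+6\theta B^2)^J\le e^6$. This proves (b) and (c).

For (a), let $t=t_j(x)$ and consider a coordinate $l$ with $\gamma_l(t)\ge B^t/2$. For $i\le j$ we have $|t_i(x)-t_i(y)|\le2B^4\rho_j/(\Theta\rho_i)$. So replacing $t_i(y)$ by $t_i(x)$ in these terms changes $h(y)$ by at most $4B^{t-2}\rho_j$. After this replacement, the terms contribute to $h_l(x)-h_l(y)$ as follows.

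- Term $j$ contributes at least $\frac32B^t\rho_j$ in absolute value.
- For $i<j$ we have $|z_i(x)-z_i(y)|\le B\rho_j/\rho_i\le\theta$. If term $i$ contributes, then $\iota(z_i(x))=1$, so $t_i(x)\le t-1$. It also needs $\gamma_l(t_i(x))\ne0$, which then forces $t_i(x)\le t-9$. These terms contribute at most $B^{t-4}\rho_j$ in total.
- For $i>j$ we have $t_i\le t+1+i-j$ at both points. These terms contribute at most $8B^{t+3}\rho_j/\Theta$ in total.

What remains is at least $B^t\rho_j\ge\rho_j$. $\square$

### 3.5 Distortion bound

The next lemma combines the repairs $h$ for a whole window with a small displacement $\xi$ that pays for them.

**Lemma 13 (One window).** *Let $0<a<b$, with $b$ and $\operatorname{diam}Y$ at most $\eta^{1-T}a$. There are a deterministic smooth $\xi:\mathbb R^d\to\mathbb R^d$ with symmetric derivative $Z=D\xi$, and a random smooth $h:\mathbb R^d\to\mathbb R^{O(T\kappa^2\log L)}$. With $W=\epsilon^{-1}\mathbb E[Dh^TDh]+\eta I$ they satisfy the following.*

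*(a) For $x,y\in Y$ and $u=x-y$ with $a\le|u|\le b$, always*
$$|GSu|^2+|h(x)-h(y)|^2\ge|Su|^2-2\epsilon|u|^2.$$

*(b) Everywhere $|h|,|\xi|\le b/\eta$, $\ \|Dh\|\le1/\eta$, $\ \|D^2h\|,\|D^2\xi\|\le\eta^{-5}/a$, and $\|Z\|,\|W\|\le\epsilon$.*

*(c) On $Y^{\eta a}$,*
$$\Psi\big((I-Z)E(I-Z)+S^2+W\big)\le\Psi(E)+\sqrt\eta .$$

*Proof.* Let $\rho_j=L^{-j}b$ for those $j\ge0$ with $\rho_j\ge a$. There are at most $L^2$ of them. Apply Lemmas 9 and 11 to $Y/r_j$, where $r_j=\rho_j/L^5$. Evaluate the resulting functions at $x/r_j$ and multiply $U$ by $r_j^2$. This gives $U_j$, $\Gamma_j$ and labels $\ell_j$. Let $B=L^{O(\kappa)}$ be an integer exceeding $L^{10}$ times the factors $L^{O(\kappa)}$ in those lemmas.

Let $\Theta$ be the least power of $L$ that is at least $B^{4T}$. Split the scales into $O(T\kappa)$ geometric sequences of ratio $\Theta$. The length $J$ of each satisfies $B^J\le B\eta^{-1/4}$. Given $G$, apply Lemma 12 to each sequence and each label index, and concatenate the results into $h_0$. Then $h_0$ separates every shrunk pair in the window by at least its length. Moreover

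$$\mathbb E\|Dh_0\|_F^2\le pB^{20},\qquad\mathbb E|Dh_0|_M^2\le pB^{20}\Big(\eta+\sum_j\Gamma_j\Big).$$

Choose $C_2$ so that $p\le B^{-30}$. Put $\delta=B^{-5}$ and $\xi_0=\delta\sum_j\nabla U_j$.

Convolve $h_0$, $\xi_0$ and $\sum_j\Gamma_j$ with one smooth product density supported in the ball of radius $\eta^3a$. Call the results $h$, $\xi$ and $\bar\Gamma$. The convolution moves $h_0$ by at most $\eta^2a$. It bounds second derivatives by $O(\sqrt d/(\eta^3a))$ times the Lipschitz constant. So (a) and (b) hold. By Lemma 9 and Jensen's inequality, on $Y^{\eta a}$ we have $\|Z\|\le\delta B^2$, $\|W\|\le\delta$, and

$$\operatorname{tr}(MZ)\ge2\delta\bar\Gamma,\qquad|Z|_M^2\le\delta^2B^2\bar\Gamma,\qquad\operatorname{tr}(MW)\le\delta\bar\Gamma+2\kappa\eta .\tag{3}$$

The matrix in (c) is $E+S^2+K$, where $K=-ZE-EZ+ZEZ+W$ has $\|K\|\le1/q$. We have

$$e^{q(E+S^2-I)}=M_0+\eta\pi,\qquad M_0=e^{q(E-I)}(I-\pi),$$

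with $EM_0=M$ and $M_0\preceq2M$. By Golden–Thompson and $e^{qK}\preceq I+qK+q^2K^2$,

$$\Psi(E+S^2+K)\le\Psi(E)+q\big(\operatorname{tr}(M_0K)+2q|K|_M^2\big)+3d\eta .$$

Since $E$ commutes with $M$,

$$\operatorname{tr}(M_0K)\le-2\operatorname{tr}(MZ)+2|Z|_M^2+2\operatorname{tr}(MW),\qquad|K|_M^2\le18|Z|_M^2+2\delta\operatorname{tr}(MW).$$

By (3) the bracket is at most $(-4+38q\delta B^2+3)\delta\bar\Gamma+6\kappa\eta\le6\kappa\eta$. This proves (c). $\square$

### 3.6 Embedding properties

Between windows we maintain the following invariant. The random matrix $A_x$ is the stretch promised at $x$. If the current map falls short of it, the next window supplies the difference.

**Definition 14.** A *state at scale $r$ with budget $\beta\le1$* consists of a random smooth map $f$ on $X^{2r}$ and, for each $x\in X$, positive semidefinite matrices $E_x$ (deterministic) and $A_x$ (random) of rank at most $\kappa$. They satisfy:

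- (P1) $\|D^2f\|\le\eta^{21}/r$, and $Df(x)$ is within $\eta^{20}$ of a matrix of rank at most $\kappa$.
- (P2) $Df(x)^TDf(x)\preceq A_x+\eta^{20}I$.
- (P3) $(1-\epsilon)E_x\preceq A_x\preceq\eta^{-4}E_x$ and $\mathbb EA_x\preceq(1+\epsilon)E_x$.
- (P4) $\Psi(E_x)\le\beta$, and $\|E_x-E_y\|\le\eta^{20}$ for $y\in X$ with $|x-y|\le2r$.

In particular $E_x\preceq I$ and $\|Df\|\le2\eta^{-2}$.

The target of $f$ is the same in all states. It has one block for each color of Lemma 5(b). A block has $3\kappa+2k_0$ coordinates, plus as many as $h$ has in Lemma 13. The total is $O(\epsilon^{-2}\nu^8\log L)$.

**Lemma 15 (Step).** *Given a state at scale $r$ with budget $\beta\le1/2$, there is one at scale $r'=\eta^Tr$ with budget $\beta+2\sqrt\eta$. Its map $f'$ satisfies, for $x,y\in X$:*

*(a) $|f'(x)-f(x)|\le\eta r$.*

*(b) If $|x-y|\le r$, then $\mathbb E|f'(x)-f'(y)|^2\le(1+O(\epsilon))|x-y|^2$.*

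*(c) If $\eta^{-50}r'\le|x-y|\le\eta^{50}r$, then always $|f'(x)-f'(y)|\ge(1-O(\epsilon))|x-y|$.*

*Proof.* Put $\rho=\eta r$, $\mu=\eta^{20}r$, $b=\eta^{50}r$ and $a=\eta^{-50}r'$. Draw $G$ and apply Lemma 5(b).

*Construction.* For each cluster choose $x_Q\in Q$. Let $E_Q,A_Q,F_Q$ be the values of $E,A,Df$ there. Apply Lemma 13 to $E_Q$ and $X\cap Q^{6\rho}$, obtaining $S_Q,\xi_Q,Z_Q,h_Q,W_Q$. A bar denotes averaging with the weights $\varphi_Q^2$, as in $\bar\xi=\sum\varphi_Q^2\xi_Q$.

Choose a $\kappa\times d$ matrix $\Lambda_Q$ with $\Lambda_Q^T\Lambda_Q=(A_Q-F_Q^TF_Q)_+$. This is possible because $A_Q$ has rank at most $\kappa$. By (P2),

$$A_Q\preceq F_Q^TF_Q+\Lambda_Q^T\Lambda_Q\preceq A_Q+\eta^{20}I.\tag{4}$$

Let $\omega$ replace each coordinate $v_i$ of a vector by $\mu(\cos(v_i/\mu),\sin(v_i/\mu))$. Its derivative is an isometry. With $\tilde x=x-\bar\xi(x)$, define on $X^{2\rho}$

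$$w_Q(x)=\big(\omega(\Lambda_Q\tilde x,\,GS_Qx),\ h_Q(x)\big),\qquad g(x)=f(\tilde x)+\sum_Q\varphi_Q(x)\,O_Qw_Q(x).$$

Here $O_Q$ is a linear isometry into the block of the color of $Q$, with $\|O_Q^TF_Q\|\le\eta^{20}$. It exists by (P1), as the block has $\kappa$ spare coordinates. At any point, the clusters with $\varphi_Q\ne0$ use different blocks. Finally let $f'=g\circ P$, with $P$ from Lemma 8 for $\sigma=\eta^{10}a$.

*Derivatives.* We have $|w_Q|\le\eta^{19}r$, $\|Dg\|\le\eta^{-3}$ and $\|D^2g\|\le\eta^{-8}/a$. So on $X$ we have $|f'-g|\le\eta^2a$ and $|f'-f|\le\eta^{18}r$. This proves (a).

The terms of $Dg$ that contain a derivative of a cutoff have norm $O(\eta^{17})$. Where $\varphi_Q\neq0$, the matrix $Df(\tilde x)$ is within $\eta^{20}$ of $F_Q$. Define

$$\tilde E=(I-\bar Z)\bar E(I-\bar Z)+\sum\varphi_Q^2\,(S_Q^2+W_Q),$$

$$\tilde A=(I-\bar Z)\bar A(I-\bar Z)+\sum\varphi_Q^2\,(S_QG^TGS_Q+Dh_Q^TDh_Q+W_Q).$$

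By (4) and the choice of the $O_Q$, the matrix $Dg^TDg$ equals $\tilde A-\bar W$ up to an error of norm $O(\eta^{10})$. Since $\bar W\succeq\eta I$ and $E_Q+S_Q^2\preceq I$,

$$Dg^TDg\preceq\tilde A,\qquad\mathbb E\tilde A\preceq(1+\epsilon)\tilde E-\epsilon\sum\varphi_Q^2S_Q^2,\qquad\tilde E\preceq(1+O(\epsilon))I.\tag{5}$$

*Distortion.* If $\rho\le|x-y|\le r$, then $f'(x)-f'(y)=Df(x)(x-y)+O(\eta|x-y|)$, and (P2) and (P3) give (b). If $|x-y|<\rho$, integrate (5) along the segment from $P(x)$ to $P(y)$. This segment lies in $X^{2\rho}$ and has length at most $(1+\eta)|x-y|$.

*Shrinkage.* Let $u=x-y$ with $a\le|u|\le b$, and put $u'=\tilde x-\tilde y$. Then $|u'-u|\le2\epsilon|u|$. The arguments of $\omega$ at $x$ and $y$ differ by at most $\eta^{27}\mu$, so $\omega$ preserves their distance up to a factor $1-\eta^{50}$. Freezing the cutoffs at $x$ costs $O(\eta^{17}|u|)$. By (4),

$$|g(x)-g(y)|^2\ge\sum\varphi_Q^2(x)\Big(\langle u',A_Qu'\rangle+|GS_Qu|^2+|h_Q(x)-h_Q(y)|^2\Big)-\eta|u|^2 .$$

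By (P3) and Lemma 13(a), each bracket is at least

$$\langle u,(E_Q+S_Q^2)u\rangle-O(\epsilon)|u|^2\ge(1-O(\epsilon))|u|^2.$$

This proves (c).

*The new state.* Fix $x\in X$ and let $R=R_x$ be given by Lemma 8. Let $\mathbf 1_Q$ indicate that $|Gv|^2<(1-\epsilon)|v|^2$ for some $v$ in the range of $S_QR$. By (2), $\mathbb E\mathbf 1_Q\le\epsilon$. Evaluating all fields at $P(x)$, put

$$E'_x=R^T\tilde ER,\qquad A'_x=R^T\Big(\tilde A+\sum\varphi_Q^2\mathbf 1_QS_Q^2\Big)R .$$

Properties (P1) and (P2) follow from the chain rule, Lemma 8 and (5). The expectation bound in (P3) follows from (5). Its other two bounds hold term by term, using $G^TG\preceq dI$ and $Dh_Q^TDh_Q\preceq\eta^{-3}W_Q$.

The field $\tilde E$ has derivative at most $\eta^{-8}/a$, which with Lemma 8 gives the second part of (P4). For the first part, the map $Z\mapsto(I-Z)\bar E(I-Z)$ is convex in the semidefinite order, and $\|\bar E-E_Q\|\le\eta^{20}$ where $\varphi_Q\neq0$. Therefore

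$$\tilde E\preceq\sum\varphi_Q^2\big((I-Z_Q)E_Q(I-Z_Q)+S_Q^2+W_Q\big)+2\eta^{20}I .$$

Lemma 13(c) applies at $P(x)$, since $|P(x)-x|\le\eta^5a$. Convexity of $\Psi$ gives $\Psi(\tilde E)\le\beta+2\sqrt\eta$. Passing to $R^T\tilde ER$ increases no eigenvalue. $\square$

*Proof of Theorem 6.* The aspect ratio of $X$ is unrestricted, so we need a way to *reset* the budget. Put $n_1=\lceil\ln n\rceil$. Given a state at scale $r$, let $r'=\eta^{Tn_1}r$. Let $U_i\subset\mathbb R$ be the $2r'$-neighborhood of the $i$-th coordinates of $X$, and define

$$P(x)_i=x_i-\operatorname{length}\big(U_i\cap(-\infty,x_i]\big).$$

This map is $1$-Lipschitz, is locally constant on $X^{2r'}$, and moves points by at most $4n\sqrt d\,r'\le\eta^4r$. So $f\circ P$, with $E_x=A_x=0$, is a state at scale $r'$ with budget $\sqrt\eta$. By (P1)–(P3) it satisfies (a) and (b) of Lemma 15.

Start with $f=0$ and $E_x=A_x=0$ at a scale $r_0\ge\operatorname{diam}X$. Repeat a cycle of $n_1(1/\epsilon-1)$ steps and one reset, until the scale is below the least distance in $X$. The budget stays below $2n_1\sqrt\eta/\epsilon\le1/2$.

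Consider a pair $x,y$ and the operation that takes the scale below $|x-y|$. By (a), all later operations change $f(x)-f(y)$ by $O(\eta|x-y|)$. So the final map satisfies the bound in (b) for every pair. Write $|x-y|=\eta^zr_0$. The bound in (c) also holds, unless $z$ is within $50$ of a multiple of $T$ or falls in a reset.

Run the construction for each of the $\epsilon^{-2}$ values

$$r_0=\eta^{-100i-Tn_1j}\operatorname{diam}X,\qquad0\le i,j<1/\epsilon .$$

Each pair is exceptional in at most a $4\epsilon$ fraction of the runs. Concatenate the maps and multiply by $\epsilon(1+C\epsilon)$. The result never shrinks a distance and has mean square distortion $1+O(\epsilon)$. Its dimension is $O(\epsilon^{-4}\nu^8\log L)$. $\square$

## 4 Lower Bound

### 4.1 The point set

Let $N$ be a large integer. Put

$$t_*=N^7+1,\quad W_t=N^{8(t_*-t)},\quad K=3(N+2)W_0^4,\quad J=W_0^3,\quad r_j=K^{-j}.$$

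Generation $j\in\{1,\dots,J+1\}$ has *type* $t=(j-1)\bmod t_*$ and *width* $W=W_t$. It has two maps $\mathsf H_j,\mathsf V_j:\mathbb R^2\to\mathbb R^N$. With domain and range measured in units of $r_j$, they are as follows, for $1\le i\le N$.

- $\mathsf H_j(x,y)=e_i$ on the *strips* $y\in[i-1,i)+N\mathbb Z$.
- $\mathsf V_j$ depends only on $x$ and has period $3(N+2)W$. On $[3iW,3(i+1)W]$ it rises linearly from $0$ to $e_i$, stays on a *plateau* at $e_i$, and returns linearly to $0$, each over length $W$. It is $0$ on the rest of the period.

A *patch* of generation $j$ is a grid square $Q\subseteq[0,1]^2$ of side $r_j$, with choices $\psi_l\in\{0,\mathsf H_l,\mathsf V_l\}$ for $l\le j$. The map

$$\Phi(p)=(p,\psi_1(p),\dots,\psi_j(p),0,\dots,0)$$

is affine inside $Q$, and we extend it affinely to the boundary. The *tilt* of the patch is $\sigma=\sum_l|\partial_x\psi_l|^2$.

Let $X$ consist of the images of the centers of all patches of generation $J+1$ with tilt at most $2$. Then $|X|\le(3K^2)^{J+1}\le\exp\exp(N^8)$.

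**Lemma 16.** $\lambda_X\le C$.

*Proof.* Consider a ball of radius $R$ about a point of $X$ above $(x,y)$. Call generation $l$ *coarse* if $r_l\ge10W_0R$.

At most one coarse $\mathsf V_l$ has a breakpoint within $10W_0R$ of $x$. Indeed, for $l<l'$ the breakpoints of $\mathsf V_l$ are multiples of the period of $\mathsf V_{l'}$, so they are at least $3r_{l'}$ from those of $\mathsf V_{l'}$.

For any other coarse $l$, on $[x-R,x+R]$ the map $\mathsf V_l$ either is constant with value in $\{0,r_le_1,\dots,r_le_N\}$, or is affine and stays $9R$ away from that set. So on our ball, block $l$ is constant or equals $\mathsf V_l$, according to its value at the center. Together these blocks form one affine function of the first coordinate, of slope at most $\sqrt2$.

At most one generation has $R/100\le r_l<10W_0R$, and all finer blocks together have norm at most $R/50$. This leaves two exceptional blocks. Over a square of side $R/1000$, each lies in one of four sets of diameter at most $R/1000$. So the ball splits into $O(1)$ sets of diameter at most $R/2$. $\square$

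### 4.2 Growth of the stretch

Let $f$ have mean square distortion $\alpha$, and suppose for a contradiction that $(5\alpha)^{2k}<N$. In particular $\alpha^2\le N$. View $f$ as an $\alpha$-Lipschitz map into the Hilbert space of square integrable random vectors in $\mathbb R^k$, and extend it by Kirszbraun's theorem.

For a patch of side $r$, let $h$ be the average of $\mathbb E|f\Phi(p)-f\Phi(p')|^2/r^2$ over the horizontal segments $pp'$ crossing $Q$. Define $v$ in the same way with vertical segments, and put $u=h-3\alpha^2\sigma$. Then $0\le v\le N$ and $u\le\alpha^2(1-2\sigma)\le N$. So $u\ge-1$ implies $\sigma\le1$.

**Lemma 17.** *Take a patch of generation $j-1$ with $\sigma\le1$. Let $W$ be the width of generation $j$, and let $j<j'\le J$. Some patch of generation $j'$ has values $u',v'$ satisfying one of:*

*(A) $u'\ge u+N^{-6}W^{-2}$;*

*(B) $v'\ge v+N^{-6}$ and $u'\ge u-N^9W^{-2}$.*

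*Proof.* Use $r_j$ as the unit, so that $Q$ has side $K$. The three choices of $\psi_j$, with all later choices $0$, give three sheets over $Q$. Let $g_0,g_{\mathsf H},g_{\mathsf V}$ be the corresponding maps $f\Phi$. Each sheet is tiled by patches of generation $j'$ with tilt at most $2$. Each of its points is within $2/K$ of $X$. The offsets $w_{\mathsf H}=g_{\mathsf H}-g_0$ and $w_{\mathsf V}=g_{\mathsf V}-g_0$ have $L_2$ norm at most $\alpha$.

On each horizontal line, interpolate a sheet $g$ linearly between the boundaries of the small patches. This moves it by $O(\alpha/K)$. Let $\operatorname{Var}_xg$ be the variance of the slope along the line, averaged over the lines. Define $\operatorname{Var}_yg$ in the same way for $g_0$ and $g_{\mathsf V}$, which are continuous in $y$. On each line the mean slope differs from that of $g_0$ by at most $2\alpha/K$. So over the patches of one sheet,

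$$\operatorname{avg}h'\ge h+\operatorname{Var}_xg-O(N/K),\qquad\operatorname{avg}v'\ge v+\operatorname{Var}_yg-O(N/K).\tag{6}$$

We claim that $\operatorname{Var}_x\ge N^{-5}W^{-2}$ for $g_0$ or $g_{\mathsf H}$, or that $\operatorname{Var}_y\ge N^{-5}$ for $g_0$ or $g_{\mathsf V}$.

Suppose not. After interpolation, $w_{\mathsf H}$ then has mean squared horizontal slope $O(N^{-5}W^{-2})$, and $w_{\mathsf V}$ has mean squared vertical slope $O(N^{-5})$. Choose a random period cell of size $3(N+2)W\times N$. In it choose $x_i$ uniformly in plateau $i$ and $y_i$ uniformly in strip $i$. The two raised sheets meet above $(x_i,y_i)$, so they have a common offset $w_i$ there. By Cauchy–Schwarz,

$$\mathbb E\sum_{i,i'}\Big(|w_{\mathsf V}(x_i,y_{i'})-w_i|^2+|w_{\mathsf H}(x_i,y_{i'})-w_{i'}|^2\Big)=O(1/N).$$

Moving the $2N^2$ raised points above the $(x_i,y_{i'})$ to their nearest points in $X$ also changes $f$ by total expected square $O(1/N)$. So with probability above $1/2$, all these errors are at most $1/10$.

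For $i\ne i'$, the two raised points above $(x_i,y_{i'})$ are $\sqrt2$ apart. Since $f$ never shrinks distances in $X$, we get $|w_i-w_{i'}|\ge1$ on this event. With probability at least $1/2$ we also have $\sum|w_i|^2\le2N\alpha^2$. Hence some ball of radius $2\alpha$ in $\mathbb R^k$ contains $N/2$ points that are $1$-separated. By volume $N/2\le(5\alpha)^k$, contrary to assumption. This proves the claim.

In the first case of the claim the tilt is unchanged, and (6) gives (A).

In the second case, (6) and $v'\le N$ show that at least an $N^{-7}$ fraction of the patches of that sheet have $v'\ge v+N^{-6}$. The tilt grows by at most $W^{-2}$, so $\operatorname{avg}u'\ge u-4NW^{-2}$. If (A) fails for all these patches, then $u+N^{-6}W^{-2}-u'$ is nonnegative with average at most $5NW^{-2}$. By Markov's inequality, at most a $5N^{-8}$ fraction have $u'<u-N^9W^{-2}$. So some patch satisfies (B). $\square$

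*Proof of Theorem 7.* Put $s_t=N^{-6}W_t^{-2}$. Start from the unit square, where $u\ge0$, and proceed in rounds. Each round begins at a patch whose next generation has type $0$. Apply Lemma 17 repeatedly with $j'=j+t_*$, so that the types used are $0,1,2,\dots$, until (A) occurs.

Since $0\le v\le N$, case (A) occurs at some type $t\le N^7$. An earlier move (B) at type $t'$ lowered $u$ by at most $s_{t'+1}/N$. These losses total at most $s_t/2$. So $u\ge-1$ throughout, the lemma remains applicable, and the round raises $u$ by at least $s_0/2$.

Now subdivide, with all new choices $0$, until the next generation again has type $0$. By Jensen's inequality some subpatch has no smaller $u$. Start the next round there.

A round uses $O(t_*^2)$ generations, so $J$ generations allow more than $2N/s_0$ rounds. This contradicts $u\le N$. Hence $(5\alpha)^{2k}\ge N$. Take $N=\lfloor(\ln\ln n)^{1/8}\rfloor$. $\square$

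## 5 Conclusion and future work

For doubling sets, keeping far points away from one query takes a dimension independent of $n$. Keeping every pair apart, with mean square distortion $1+\epsilon$, takes $\Theta(\log\log\log n)$ dimensions when $\epsilon$ and a sufficiently large $\lambda$ are fixed.

Theorem 7 applies in particular to deterministic embeddings, but we do not know whether Theorem 6 holds with worst-case distortion $1+\epsilon$. If only the first moment of the expansion is bounded, we prove the upper bound alone. We have not optimized the powers of $\nu$ and $1/\epsilon$. It would also be useful to sample and evaluate the embedding quickly.

## Appendix: Covers and cutoffs

These are variants of the padded decompositions of [5, 9].

*Proof of Lemma 4.* For each $1\le l\le m$ give the points independent uniform priorities in $[0,1]$. Call $x$ *padded at $l$* if the point of least priority in the closed ball $B(x,2l)$ lies in $B(x,2l-2)$. Family $l$ groups the padded points by this center. The groups have diameter at most $4m$. If two padded points are within distance $1$, each center lies in the other point's ball of radius $2l$, so the centers coincide.

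The point $x$ is padded with probability $p_l=|B(x,2l-2)|/|B(x,2l)|$. The product of the $p_l$ is at least $1/N$, so $\sum(1-p_l)\le\ln N$. By independence, $x$ fails at least $m/2$ times with probability at most $(2e\ln N/m)^{m/2}\le N^{-7}$. This event depends only on the priorities in $B(x,2m)$, so it shares variables with fewer than $N$ others. The Lovász Local Lemma gives priorities for which none of these events occurs. $\square$

*Proof of Lemma 5.* Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ up to $9$ and to $1$ from $16$ on. Put $\phi_Z(x)=\prod_{z\in Z}\psi(|x-z|^2/\rho^2)$. By (1), only $2^{O(\nu)}$ factors differ from $1$ near any point. This proves (a).

For (b), apply Lemma 4 to a $\rho$-net of $X$, with distances divided by $20\rho$. By (1) we may take $N=(Cm)^\nu$ and $m=O(\nu^2)$. The families are the colors. Put $\psi_Q=1-\phi_Q$. Then $\sum\psi_Q^2\ge1$ on $X^{2\rho}$, and $\varphi_Q=\psi_Q/(\sum_{Q'}\psi_{Q'}^2)^{1/2}$ has the required properties. $\square$
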